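# Factor Complexity of Free-Running Evolving Recurrent Neural Networks: A Sharp Threshold at Slope 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolving neural network draws its super-Turing power from a sequence of weights that is replayed from the start for every input. We ask what remains of this power when the sequence cannot be rewound, so that the network must answer correctly whenever the input arrives. We grade these *free-running* networks by the number $p(n)$ of factors of length $n$ of their weight sequence. In polynomial time, they decide exactly $\mathbf{P}/\log^*$ when the slope $\limsup p(n)/n$ is bounded by a constant in $[1,3/2)$. They decide exactly $\mathbf{P}/o(\log^2)^*$ at slope $3/2$, and exactly $\mathbf{P}/O(\log^2)^*$ at every larger finite slope. For ordinary evolving networks, the jump occurs at slope $1$. Next, we resolve both jumps into strict hierarchies governed by the second-order term of $p(n)$. The two hierarchies coincide after a shift by $n/2$, which is therefore the price of not rewinding. Finally, we show that complexity $O(n\log^d n)$ yields $\mathbf{P}/O(\log^{d+2})^*$ in both models.

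## 1. Introduction

What a neural network can compute depends on what its weights can store. Boolean networks are equivalent to finite automata [8], and sigmoidal networks with rational weights to Turing machines [17]. With real weights, networks decide $\mathbf{P/poly}$ in polynomial time [16]. The same class is reached by *evolving* networks, even when a single weight switches between $0$ and $1$ over time [3].

The gap between $\mathbf P$ and $\mathbf{P/poly}$ was later stratified by the Kolmogorov complexity of the weights. Balcázar, Gavaldà and Siegelmann treated analog networks [1], and Cabessa and Strozecki treated evolving and stochastic ones [4]. The latter obtain, in particular, a strict hierarchy of evolving networks whose levels are the prefix advice classes $\mathbf P/O(\log^d)^*$.

These results treat an evolving weight as a real weight spelled out in time. This identification assumes that every input is presented at time $0$ of the evolution. A static weight is the same at each query, whereas an evolving weight has moved on. It is thus natural to ask what an evolving network can decide *if its weights are never rewound*. Such a free-running network sees an arbitrary window of its weight sequence. Its power depends only on the set of these windows, whose usual measure is the factor complexity $p(n)$.

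In this paper, we determine the polynomial-time power of both kinds of networks in terms of factor complexity. For weights of slope $\limsup p(n)/n\le c$, the classes are as follows, and distinct entries are distinct classes.

| Slope bound | Evolving networks | Free-running networks |
|---|---|---|
| $0\le c<1$ | $\mathbf P$ | $\mathbf P$ |
| $c=1$ | $\mathbf P/o(\log^2)^*$ | $\mathbf P/\log^*$ |
| $1<c<3/2$ | $\mathbf P/O(\log^2)^*$ | $\mathbf P/\log^*$ |
| $c=3/2$ | $\mathbf P/O(\log^2)^*$ | $\mathbf P/o(\log^2)^*$ |
| $3/2<c<\infty$ | $\mathbf P/O(\log^2)^*$ | $\mathbf P/O(\log^2)^*$ |

The table follows from a finer result. For a slowly growing function $\gamma$, evolving networks of complexity $n+n2^{-\gamma(n)}$ and free-running networks of complexity $3n/2+n2^{-\gamma(n)}$ both decide exactly $\mathbf P/O(\log^2/\gamma)^*$. The main tool is a compression scheme for words of low complexity, which is optimal up to a constant factor. It also shows that $3/2$ is the largest slope at which recurrent words have, all together, only polynomially many factors of each length.

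Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 introduces free-running networks and relates them to Turing machines with advice. Section 5 measures the information held by weights of low factor complexity. Section 6 derives the hierarchies, and Section 7 concludes.

## 2. Related Works

The Kolmogorov hierarchies of [1, 4] assume that the weights are read from their beginning. Hierarchies based on other complexity notions are mentioned in [4] as a possible direction. To our knowledge, free-running networks have not been considered before.

In data compression, Raskhodnikova et al. bounded the size of the Lempel–Ziv parsing in terms of factor complexity [14]. Kociumaka, Navarro and Prezza showed that the resulting bound of $O(\log^2 N)$ bits for words of linear complexity is tight [9]. They use words whose $1$'s lie at perturbed, geometrically spaced positions, and we borrow this device. For ordinary evolving networks, the level $\log^2$ and the levels above it are essentially translations of their results. Their words, however, hold the information in a part that never recurs, which is useless to a free-running network.

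In symbolic dynamics, $3/2$ is a known threshold for uniform recurrence [13], for rank-one subshifts [5], and for discrete spectrum [6]. Creutz and Pavlov gave a substitutive description of minimal subshifts of slope strictly below $3/2$ [6]. This is the closest precedent for Section 5.1, where we follow the same tradition of return words and right special factors [6, 7]. Our substitution $\varphi_a$ is of the rank-one kind studied in [5]. The description lengths obtained here appear to be new. They cover the critical slope itself, as well as non-recurrent words, and they are tight throughout both critical windows.

## 3. Preliminaries

Let $\Sigma=\{0,1\}$, and let logarithms be in base $2$. For $e\in\Sigma^\omega$, the *factor complexity* $p_e(n)$ is the number of words of length $n$ that occur in $e$. A factor $z$ is *right special* if $z0$ and $z1$ are both factors. The number of right special factors of length $n$ is
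$$s_e(n)=p_e(n+1)-p_e(n).$$
The word $e$ is *recurrent* if each of its factors occurs infinitely often, and *aperiodic* if it is not ultimately periodic. We use four known facts.

- **(F1)** If $e$ is aperiodic, then $s_e(n)\ge1$, and hence $p_e(n)\ge n+1$, for all $n$ [12].
- **(F2)** For $\theta\in[0,1]$, the word $e_t=\lfloor(t+1)\theta\rfloor-\lfloor t\theta\rfloor$ satisfies $p_e(n)\le n+1$ [10, Chapter 2].
- **(F3)** For every $e$, there is a recurrent word whose factors are all factors of $e$. Any point of a minimal subset of the orbit closure of $e$ will do.
- **(F4)** If a word of length $N$ has at most $\delta k$ factors of length $k$ for every $k$, then its Lempel–Ziv parsing has $O(\delta\log N)$ phrases [14], [9, Lemma II.2]. The word can thus be computed, in time polynomial in $N$, from $O(\delta\log^2N)$ bits.

As in [4], a language $L$ belongs to $\mathbf P/\mathcal F^*$ if there are a non-decreasing $f\in\mathcal F$, a word $\beta\in\Sigma^\omega$ and a language $L'\in\mathbf P$ such that
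$$w\in L\iff\langle w,\beta_0\cdots\beta_{f(k)-1}\rangle\in L'\qquad\text{for all }k\ge|w|.$$
We write $\mathbf P/\log^*$ for $\mathbf P/O(\log)^*$. A function $f$ is *regular* if $f(n)/\log n$ is positive and non-decreasing for $n\ge2$, and $f(n^2)=O(f(n))$. Regular functions grow at most polylogarithmically and satisfy $f(n^d)\ge d\,f(n)$.

The first lemma is the doubling argument of Balcázar and Hermo [2]. The second is a counting argument in the style of [4].

**Lemma 1.** *Let $f$ be regular. The following conditions are equivalent:*

*(i) $L\in\mathbf P/O(f)^*$;*

*(ii) there are words $\alpha_n$ of length $O(f(n))$ and a polynomial-time machine that decides whether $w\in L$ from $(w,1^n,\alpha_n)$, whenever $|w|\le n$;*

*(iii) there are $\beta\in\Sigma^\omega$ and a polynomial-time machine that decides whether $w\in L$ while reading only the first $O(f(|w|))$ bits of $\beta$.*

*Proof.* The implications (iii) → (i) → (ii) are immediate. Assume (ii), and let $n_i=2^{2^i}$. Let $\beta$ be the concatenation of self-delimiting codes of $\alpha_{n_0},\alpha_{n_1},\dots$. On input $w$, read $\beta$ up to the first $\alpha_{n_i}$ with $n_i\ge|w|$. Then $n_i\le\max(2,|w|^2)$. Since $f(n_{j+1})\ge2f(n_j)$, only $O(f(n_i))=O(f(|w|))$ bits are read. ∎

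**Lemma 2.** *If $f$ is regular, then $\mathbf P/o(f)^*\subsetneq\mathbf P/O(f)^*$.*

*Proof.* Enumerate $\mathbf P$ as $(L'_i)$, with every language listed infinitely often, and let $b_i=\lfloor f(n_i)\rfloor$. Fewer than $2^{b_i}$ words $\alpha$ are shorter than $b_i$. Hence, for large $i$, some subset of the first $b_i$ words of length $n_i$ differs from $\{w\in\Sigma^{n_i}:\langle w,\alpha\rangle\in L'_i\}$ for all these $\alpha$. The union of these subsets is not in $\mathbf P/o(f)^*$, and it satisfies Lemma 1(ii). ∎

A *gauge* is a positive non-decreasing function $\gamma$ on the integers $n\ge2$ such that $\gamma(n)/\log n$ is non-increasing and $\gamma(n)\le\log n$ for large $n$. We set $\gamma(1)=\gamma(2)$. Examples are the positive constants, and $\log^\varepsilon n$ for $0<\varepsilon\le1$. Note that $\gamma(n^2)\le2\gamma(n)$. We associate with $\gamma$ the regular function
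$$f_\gamma(n)=\frac{\log^2n}{\gamma(n)}$$
and, for $\kappa\in\{1,3/2\}$, the set of words
$$\mathcal W_\kappa(\gamma)=\big\{e\in\Sigma^\omega: p_e(n)\le\kappa n+n2^{-\gamma(n)}\text{ for all large }n\big\}.$$

**Lemma 3.** *If $G(n)\to\infty$, then some unbounded gauge satisfies $\gamma(n)\le G(n)$ for large $n$.*

*Proof.* After decreasing $G$ and changing finitely many values, we may assume that $G$ is positive and non-decreasing, with $G(2)\le1$. Then $\gamma(n)=\min_{2\le m\le n}G(m)\log n/\log m$ has the required properties. ∎

## 4. Free-Running Evolving Networks

We use the networks of [4]. The hidden state obeys
$$\mathbf h^{t+1}=\sigma\big(\mathbf W_{in}(\mathbf x^t:1)+\mathbf W_{res}\mathbf h^t\big),$$
where $\sigma$ is the linear sigmoid, which clips its argument to $[0,1]$. The input word arrives bit by bit on a data cell and a validation cell. The decision is delivered on two Boolean output cells. The initial state $\mathbf h^0$ and all weights are rational and static, except for the bias of the cell $h_0$, which equals $e_t\in\Sigma$ at time $t$. We denote this network by $\mathcal N[e]$.

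**Definition 1.** Let $e\in\Sigma^\omega$ and $L\subseteq\Sigma^*$.

- $L\in\mathbf{ENN}[e]$ if some network $\mathcal N[e]$ decides $L$ in polynomial time.
- $L\in\mathbf{FNN}[e]$ if there are a network $\mathcal N$ and a polynomial $\tau$ such that, for every $i\ge0$, the network $\mathcal N[e_ie_{i+1}\cdots]$ decides $L$ in time $\tau$. Such a network is *free-running*.

For $\mathcal W\subseteq\Sigma^\omega$, the classes $\mathbf{ENN}[\mathcal W]$ and $\mathbf{FNN}[\mathcal W]$ are the unions over all $e\in\mathcal W$.

In a free-running network, the activations are thus reset at each query, while the weights are not. Clearly $\mathbf{FNN}[e]\subseteq\mathbf{ENN}[e]$. Both classes can be described by Turing machines, along the lines of [4, Proposition 9].

**Proposition 4.** *A language $L$ belongs to $\mathbf{ENN}[e]$ (resp. $\mathbf{FNN}[e]$) iff there are a non-decreasing polynomial $\tau$ and a polynomial-time machine $\mathcal M$ that decides whether $w\in L$ from $(w,F)$, where $F$ is the prefix (resp. an arbitrary factor) of $e$ of length $\tau(|w|)$.*

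*Proof.* The first $\tau$ steps of a network involve only $\tau$ consecutive values of its bias, and rationals of $O(\tau)$ bits. They can therefore be simulated exactly in polynomial time.

Conversely, let $h_0$ have no incoming connection, so that $h_0^{t+1}=e_t$. A cell $h_1$ with update $\sigma\big((h_1+2h_0+1)/4\big)$ pushes these bits onto a stack, in the base-4 encoding of [17]. Meanwhile, a static subnetwork stores $w$, waits for at least $\tau(|w|)+2$ steps, and then activates a cell $h_2$ for one step. The value $\sigma(h_1+h_2-1)$ is a copy of the stack at that step, and is $0$ at all other steps. It is passed to a static subnetwork that simulates a stack machine [17]. This machine extracts the first $\tau(|w|)$ values of the bias and runs $\mathcal M$. The network does not depend on $e$, so the construction applies to every shift of $e$. ∎

It remains to measure how much information a word can deliver. We do so from above and from below.

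**Definition 2.** A word $e$ is *$f$-compressible* if some polynomial-time algorithm computes its prefix of length $N$ from $1^N$ and a description of $O(f(N))$ bits.

A word $e$ *carries $\beta\in\Sigma^\omega$ at rate $f$* if there are a constant $C$ and a polynomial-time algorithm with the following property. For all large $n$, it maps every factor of $e$ of length at least $n^C$ to a word whose first $f(n)/C$ bits are those of $\beta$. If this holds for prefixes instead of factors, then $e$ carries $\beta$ *in its prefixes*.

**Corollary 5.** *Let $f$ be regular.*

*(i) If $e$ is $f$-compressible, then $\mathbf{ENN}[e]\subseteq\mathbf P/O(f)^*$.*

*(ii) If every factor of $e'$ is a factor of $e$, then $\mathbf{FNN}[e]\subseteq\mathbf{ENN}[e']$.*

*(iii) If every $\beta$ is carried at rate $f$ by some word of $\mathcal W$, then $\mathbf P/O(f)^*\subseteq\mathbf{FNN}[\mathcal W]$. If this holds for prefixes, then $\mathbf P/O(f)^*\subseteq\mathbf{ENN}[\mathcal W]$.*

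*Proof.* (i) Apply Proposition 4 and Lemma 1(ii), with $\alpha_n$ the description of the prefix of length $\tau(n)$.

(ii) This is immediate from Proposition 4.

(iii) Take $\beta$ as in Lemma 1(iii). Since $f(n^d)\ge d\,f(n)$, a factor (or prefix) of polynomial length supplies all the bits that the machine reads. Finitely many short inputs are handled by a table, and Proposition 4 applies. ∎

## 5. Evolving Weights of Low Factor Complexity

### 5.1. Compression

In this subsection, $e$ is an aperiodic word with $p(n)\le5n/3$ for all $n\ge n_0\ge1$, and we omit the index $e$. By (F1), the *excess* $E(n)=p(n)-n$ is positive and non-decreasing. It increases whenever $s(n)\ge2$.

A length $k\ge n_0$ is *simple* if $s(k)=1$. Every interval $[m,4m]$ with $m\ge n_0$ contains a simple length. Otherwise, we would have $p(4m)\ge p(m)+6m>7m>\frac53\cdot4m$.

**Lemma 6.** *Let $k$ be simple, and let $z$ be the right special factor of length $k$. Cutting $e$ after each occurrence of $z$ yields a factorization into blocks*
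$$e=\pi\,u^{a_0}\,v\,u^{a_1}\,v\,u^{a_2}\,v\cdots,$$
*where $u$ and $v$ begin with different letters and both occur infinitely often. Moreover,*
$$k\le|\pi|\le3k,\qquad|u|\le|v|\le2k,\qquad|u|+|v|>k.$$

*Proof.* Every factor of length $k$ other than $z$ determines the next letter. If $z0$ or $z1$ occurred only finitely often, then $e$ would be ultimately periodic. After $z0$ or $z1$, the letters are forced until $z$ occurs again. This gives two blocks, of which we call the shorter one $u$.

No factor of length $k$ repeats along a forced stretch, for otherwise $z$ would never be reached. Hence $|v|\le p(k)\le2k$ and $|\pi|\le k+p(k)\le3k$.

The suffix of $e$ that follows $\pi$ has at least $k+1$ factors of length $k$, by (F1). Each of them is determined by the block in which it ends and by its offset in that block. Hence $|u|+|v|\ge k+1$. ∎

Since $z$ is a suffix of $zu$, all the words $zu^m$ are suffixes of the left-infinite word $U=\cdots uuu$. We will use two further observations.

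- **(A)** In any occurrence of $zy$ with $y\in\{u,v\}^*$, the word $y$ is aligned with the blocks of $e$. Indeed, a block is determined by its first letter.
- **(B)** The word $zu^{m+1}$ is not a suffix of $zvu^m$. Otherwise, $zu$ would be a suffix of $zv$, so that either $u=v$ or there would be a cut inside $v$.

We now pass from one simple length to a larger one. Let
$$q=|u|,\qquad a=\min_{i\ge1}a_i,\qquad r=k+aq.$$
Then $q\le2r$ and $|v|+aq\ge r/2$. A *step* consists in choosing a simple length $k'\in[3r,12r]$. We denote the objects associated with $k'$ by $z',\pi',u',v',q'$. The step is *persistent* if $q'<r/2$.

**Lemma 7.** *Every step has the following properties.*

*(i) The words $\pi',u',v'$ are determined by $\pi,u,v$ and $O(\log(4r/q))$ further bits. Moreover, $q'\ge q$.*

*(ii) If the step is persistent, then $u'=u$ and $z'$ is a suffix of $U$.*

*(iii) If the step is persistent, then $E(2r)\ge E(r)+k-2q$. If $e$ is also recurrent, then $E(2r)\ge E(r)+r-2q$.*

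*Proof.* (i) A suffix of a right special factor is right special, so $z$ is a suffix of $z'$. Every cut for $k'$ is therefore a cut for $k$. It follows that $\pi'\in\pi\{u,v\}^*$ and $u',v'\in\{u,v\}^+$, and in particular that $q'\ge q$.

These three words have length at most $36r$. Successive blocks $v$ start at distance at least $|v|+aq\ge r/2$. Each of the three words thus contains at most $73$ blocks $v$, and is specified by a bounded number of exponents of $u$, all at most $36r/q$.

(ii) We first show that $q'\ge r/2$ whenever $u'$ contains a block $v$. This is clear if it contains two. Suppose that $u'=u^xvu^y$. It suffices to prove $x+y\ge a$, so we may assume $y<a$.

The words $z'$ and $zvu^y$ are both suffixes of $z'u'$, and both have length at least $k+(y+1)q$. Hence $z'$ ends with $zu^y$ but, by (B), not with $zu^{y+1}$. Consider a block $u'$ located after the first block $v$ of $e$. By (A), it is immediately preceded by exactly $y$ blocks $u$. Therefore $x+y=a_i$ for some $i\ge1$, and $x+y\ge a$.

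In a persistent step, we thus have $u'=u^m$ for some $m$. Then $z'$ is a suffix of $z'u^m$, and hence of $U$. Consequently, $z'u$ already ends with $z'$, and $m=1$.

(iii) By (ii), every suffix of $U$ of length at most $3r$ is right special. We exhibit a second family of right special factors.

Since $k'\ge r+q$, the word $z'$ ends with $zu^{a+1}$. It occurs infinitely often, so $a_i>a$ for some $i\ge2$, and $zu^avu^au$ is a factor. By the definition of $a$, the word $zvu^av$ is a factor too. Hence
$$S=zvu^a\quad\text{is right special, and}\quad|S|>r+k-q.$$
If $e$ is recurrent, then $zvu^av$ occurs infinitely often, so $a_i=a$ for some $i\ge2$. In this case, we can take instead
$$S=zu^avu^a,\quad\text{which is right special, with}\quad|S|>2r-q.$$
By (B), no suffix of $S$ of length at least $r+q$ is a suffix of $U$. Thus $s(n)\ge2$ for $r+q\le n<r+k-q$, and for $r+q\le n<2r-q$ in the recurrent case. Summing $s(n)-1$ over $r\le n<2r$ gives the result. ∎

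The two bounds in (iii) account for the two thresholds. In a recurrent word, the shortest run of $u$ must itself be preceded by a run that is at least as long. This creates about $r$ extra factors at length $2r$, which raises the slope by $1/2$.

**Proposition 8.** *Let $\gamma$ be a gauge. Suppose that $e\in\mathcal W_1(\gamma)$, or that $e$ is recurrent and $e\in\mathcal W_{3/2}(\gamma)$. Then $e$ is $f_\gamma$-compressible.*

*Proof.* The claim is trivial if $e$ is ultimately periodic, and it follows from (F4) if $\gamma$ is bounded. Otherwise, the assumptions of this subsection hold. Let $\kappa=1$ in the first case of the statement, and $\kappa=3/2$ in the second.

Fix a simple length $k_0$ and a sequence of steps $k_0\to k_1\to\cdots$, and index all objects accordingly. Note that $r_{j+1}\ge k_{j+1}\ge3r_j\ge3k_j$. Given a large $N$, let $J$ be least with $r_J\ge N$. Then $J=O(\log N)$, and $k_j,q_j=O(N)$ for all $j\le J$.

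At level $J$, the word $e$ begins with $\pi u^{a_0}vu^a$, which has length at least $r_J\ge N$. The prefix of length $N$ of $e$ is therefore a prefix of $\pi u^{\min(a_0,N)}vuuu\cdots$. By Lemma 7(i), it can be computed in time polynomial in $N$ from
$$O\Big(\log N+\sum_{j<J}c_j\Big)\text{ bits},\qquad\text{where }c_j=\log(4r_j/q_j).$$

Call $j$ *hard* if $j+1<J$, steps $j$ and $j+1$ are both persistent, and $k_j\ge8q_j$. Every other index $j<J$ falls into one of four cases.

- If $j=J-1$, then $c_j=O(\log N)$.
- If $k_j<8q_j$, then $c_j\le4+\log(k_{j+1}/k_j)$.
- If step $j$ is not persistent, then $r_j\le2q_{j+1}$, and so $c_j\le3+\log(q_{j+1}/q_j)$.
- If $j+1<J$ and step $j$ is persistent but step $j+1$ is not, then $q_j=q_{j+1}$ and $r_j\le2q_{j+2}$. Hence $c_j\le3+\log(q_{j+2}/q_{j+1})$.

The sequences $(k_j)$ and $(q_j)$ are non-decreasing, so these bounds telescope to $O(\log N)$.

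Now let $j$ be hard. Put $q=q_j=q_{j+1}\le r_j/8$ and $n=2r_{j+1}$. If $\kappa=1$, then Lemma 7(iii) for step $j+1$ gives $E(n)\ge k_{j+1}-2q\ge r_j/2$. If $\kappa=3/2$, we apply the lemma to both steps and obtain
$$E(n)\ge E(2r_j)+r_{j+1}-2q\ge r_j+r_{j+1}-4q\ge\frac n2+\frac{r_j}2 .$$
In both cases,
$$p(n)-\kappa n\ge r_j/2.\tag{1}$$

Since $e\in\mathcal W_\kappa(\gamma)$, all hard indices beyond a fixed one satisfy $r_j/2\le2r_{j+1}2^{-\gamma(r_{j+1})}$. For these,
$$\gamma(r_{j+1})\le2+\log(r_{j+1}/r_j)\le3\log(r_{j+1}/r_j).$$
As $r_{j+1}<N$ and $\log n/\gamma(n)$ is non-decreasing, it follows that
$$c_j\le2\log r_{j+1}\le2\gamma(r_{j+1})\frac{\log N}{\gamma(N)}\le6\,\frac{\log N}{\gamma(N)}\,\log\frac{r_{j+1}}{r_j}.$$
These bounds telescope to at most $6f_\gamma(N)$. Finally, $\log N=O(f_\gamma(N))$. ∎

### 5.2. Encoding

We now prove matching lower bounds. At the lowest level, a rotation suffices.

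**Proposition 9.** *Every $\beta$ is carried at rate $\log$ by a word $e$ with $p_e(n)\le n+1$.*

*Proof.* Apply (F2) with $\theta=\sum_i(2\beta_i+1)4^{-i-1}$. In any factor of length $m$, the number of $1$'s differs from $m\theta$ by less than $1$. Two sequences $\beta$ that first differ at index $i$ give values of $\theta$ more than $4^{-i-1}$ apart. The factor therefore yields the first $\frac12\log m-O(1)$ bits of $\beta$, one after the other. ∎

For the next two propositions, let $\gamma$ be a gauge with $\gamma(n)=o(\log n)$, and let $\lambda(m)=4^{\gamma(m)+1}=m^{o(1)}$. The bits of $\beta$ will be stored in exponents, by the following rule.

**Digit rule.** Given integers $1\le X\le m$, let $d$ be least with $2^dX\ge\lambda(m)m$. Let $a$ be the integer whose binary expansion is $1$ followed by the next $d$ unused bits of $\beta$.

The rule stores $d\ge\log(m/X)$ bits, and $\ell=aX$ satisfies
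$$\lambda(m)m\le\ell<4\lambda(m)m.$$
Moreover, if $m$ is large, then
$$4m\le n2^{-\gamma(n)}\qquad\text{for all }n\ge\ell.\tag{2}$$
Indeed, $n2^{-\gamma(n)}=n^{1-\gamma(n)/\log n}$ is eventually non-decreasing, so it suffices to check $n=\ell$. There, $\ell\le m^2$ gives $\gamma(\ell)\le2\gamma(m)$, and $\ell\,4^{-\gamma(m)}\ge4m$.

The first construction adapts that of [9].

**Proposition 10.** *Every $\beta$ is carried at rate $f_\gamma$ in the prefixes of a word of $\mathcal W_1(\gamma)$.*

*Proof.* Let $m_1=1$. Obtain $a_j$ from the digit rule with $m=m_j$ and $X=1$, and set $m_{j+1}=m_j+a_j+1$. Let
$$e=1\,0^{a_1}\,1\,0^{a_2}\,1\cdots,$$
so that the $j$-th $1$ is the $m_j$-th letter.

Given a large $n$, let $J$ be largest with $a_J<n$. At most $n+1$ factors of length $n$ contain fewer than two $1$'s. The others start among the first $m_J$ letters. By (2), $p_e(n)\le n+1+m_J\le n+n2^{-\gamma(n)}$.

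If $m_j\le n$, then $m_{j+1}/m_j\le5\lambda(n)=2^{O(\gamma(n))}$. Hence $\Omega(\log n/\gamma(n))$ indices satisfy $\sqrt n\le m_j\le n$. Each of them stores at least $\frac12\log n$ bits, and all the corresponding runs lie in the prefix of length $n^2$. ∎

For a free-running network, the information must recur, and it must do so within polynomial distance. We use the substitutions
$$\varphi_a:\ 0\mapsto0,\ \ 1\mapsto10^a1\qquad\text{and}\qquad\psi_a:\ 0\mapsto10^a,\ \ 1\mapsto010^a .$$
The first stores bits. The second ends the long runs of $0$'s without creating additional long special factors.

**Proposition 11.** *Every $\beta$ is carried at rate $f_\gamma$ by a recurrent word of $\mathcal W_{3/2}(\gamma)$.*

*Proof.* **Construction.** We define substitutions $\mu_1,\mu_2,\dots$ by induction. Let $\Phi_j=\mu_1\circ\dots\circ\mu_{j-1}$, $X_j=|\Phi_j(0)|$ and $m_j=|\Phi_j(1)|$. Obtain $a_j$ from the digit rule with $m=m_j$ and $X=X_j$, and put $\ell_j=a_jX_j$.

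- If $m_j<X_j^2$, let $\mu_j=\varphi_{a_j}$. Then $X_{j+1}=X_j$ and $m_{j+1}=2m_j+\ell_j$.
- Otherwise, let $\mu_j=\psi_{a_j}$. Then $X_{j+1}=m_j+\ell_j$ and $m_{j+1}=X_j+m_j+\ell_j$.

We speak of $\varphi$-stages and $\psi$-stages. In all cases, $X_j\le m_j$ and
$$5m_j\le m_j+\ell_j\le m_{j+1}\le5\lambda(m_j)m_j.\tag{3}$$
There are therefore infinitely many $\psi$-stages. The sequence $(\ell_j)$ increases, so $a_{j+1}>a_j$ whenever $j$ is a $\varphi$-stage.

By compactness, there are infinite words with $e^{(j)}=\mu_j(e^{(j+1)})$ for all $j$. Let $e=e^{(1)}$. Each $e^{(j)}$ contains infinitely many $1$'s, and consecutive $1$'s are separated by at least $a_j$ zeros. This is clear at a $\psi$-stage, and it follows at a $\varphi$-stage by backward induction from the next $\psi$-stage. Every prefix of $e$ lies in the image under some $\Phi_j$ of a single letter, and both letters recur in $e^{(j)}$. Hence $e$ is recurrent.

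**Special factors.** For a finite word $W$, let $\Theta_j(W)=\mu_j(W)$ at a $\varphi$-stage, and $\Theta_j(W)=0^{a_j}10^{a_j}\mu_j(W)$ at a $\psi$-stage. At a $\psi$-stage, $\Theta_j(W)$ always ends with $0^{a_j}10^{a_j}$. In both cases, $\Theta_j$ therefore preserves the suffix order.

We claim that every right special factor $V$ of $e^{(j)}$ is a suffix of $0^{a_j}10^{a_j}$, or of $\Theta_j(W)$ for some right special factor $W$ of $e^{(j+1)}$. Write $a=a_j$.

Consider a $\varphi$-stage. The $1$'s of $e^{(j)}$ alternately *open* and *close* an image $10^a1$. An opening $1$ is followed by $0^a1$, and a closing $1$ by $0^{a+1}$.

- Let $V=0^m$. If $m\le a$, we are done. If $m>a$, then $0^{m+1}$, and hence $0^m1$, occurs in $e^{(j+1)}$, and we take $W=V$.
- Let $V=V'10^m$, so that $m\ge a$, and suppose $m=a$. The last $1$ of $V$ is closing in $V0$, where it is preceded by $10^a$. It is opening in $V1$, where it cannot be preceded by $10^a$. Thus $V'$ is a suffix of $0^a$.
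- Let $V=V'10^m$ with $m>a$. The last $1$ of $V$ is closing in both $V0$ and $V1$. By alternation, $V$ is cut into images of letters in the same way in both occurrences. The letters whose images meet $V$ form a right special factor $W$.

Consider now a $\psi$-stage. Consecutive $1$'s are separated by $a$ or $a+1$ zeros, and the images of letters end exactly $a$ positions after each $1$. If $V=0^m$, then $m\le a$. Otherwise, $V$ ends with $10^a$. Hence $V=0^i10^a\psi_a(W)$, where $i\le a+1$ and $W$ is right special. If $i\le a$, then $V$ is a suffix of $\Theta_j(W)$. If $i=a+1$, then $1W$ is right special, and $V=0^a\psi_a(1W)$ is a suffix of $\Theta_j(1W)$. This proves the claim.

**Complexity.** Let $T_j=\Theta_1\circ\dots\circ\Theta_{j-1}$. Then $T_j(W)=Z_j\Phi_j(W)$ for some word $Z_j$ independent of $W$. Define
$$A_j=T_j(0^{a_j})\qquad\text{and}\qquad B_j=T_j(0^{a_j}10^{a_j}).$$
Then $A_j$ is a suffix of $B_j$, with $|A_j|\ge\ell_j$ and $|B_j|-|A_j|=\ell_j+m_j$. Since $\Theta_j(0^{a_{j+1}})$ ends with $0^{a_j}$, all the $A_j$ are suffixes of one left-infinite word $A$.

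Let $V$ be a right special factor of $e$ that is not a suffix of any $B_j$. By the claim, for every $j$, it is a suffix of some word $T_j(\Theta_j(W))$. At a $\psi$-stage, this word ends with $A_j$. Taking $j$ large shows that $V$ is a suffix of $A$. Consequently,
$$s_e(n)\le1+\#\{j:|A_j|<n\le|B_j|\}.$$
Let $J$ be largest with $\ell_J<n$. We sum the previous inequality over the lengths below $n$. By (3), the indices $j<J$ contribute at most $\sum_{j<J}m_{j+1}\le2m_J$. The index $J$ contributes at most $\min(\ell_J+m_J,\,n-\ell_J)\le m_J+n/2$. Hence
$$p_e(n)\le1+\tfrac32n+3m_J,\tag{4}$$
and (2) gives $e\in\mathcal W_{3/2}(\gamma)$.

**Decoding.** Given a factor $F_1$ of $e$, we run the following procedure for at most $|F_1|$ rounds.

> **Procedure 1.** For $j=1,2,\dots$:
> 1. Determine the type of stage $j$ from $a_1,\dots,a_{j-1}$.
> 2. Let $a$ be the least number of zeros between two consecutive $1$'s of $F_j$, and stop if there is no such pair. Output the binary digits of $a$ after the leading one.
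> 3. Cut $F_j$ into images of letters and discard the incomplete ones. At a $\psi$-stage, also discard the image containing the first $1$. Let $F_{j+1}$ be the word formed by the remaining letters.

Suppose that $F_j$ contains $10^{a_j}1$. Then line 2 finds $a=a_j$, and the cuts of line 3 are determined. At a $\varphi$-stage, this occurrence identifies an opening $1$, and the other $1$'s alternate. At a $\psi$-stage, the cuts lie $a_j$ positions after each $1$.

Now let $F_2,F_3,\dots$ be the words obtained from the true cuts. Round $j$ discards parts of at most three images, which account for at most $3m_{j+1}$ letters of $e$. Let $i$ be a $\psi$-stage, and suppose $|F_1|\ge4m_{i+1}$. By (3), $F_{i+1}$ is non-empty, so $F_i$ contains $10$. Each $\mu_j(10)$ contains both $10$ and $10^{a_j}1$. Hence $F_j$ contains $10^{a_j}1$ for all $j<i$, and the procedure correctly outputs the bits stored at all stages $j<i$.

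**Rate.** Let $i<i'$ be consecutive large $\psi$-stages, and let $Y=X_{i+1}$. Between them, $X_j$ stays equal to $Y$, while $m_j$ grows from at most $2Y$ to at least $Y^2$. It does so by factors of at most $5\lambda(Y^2)=2^{O(\gamma(Y))}$. Thus $\Omega(\log Y/\gamma(Y))$ of these stages satisfy $m_j\ge Y^{3/2}$, and each of them stores at least $\frac12\log Y$ bits.

By (3), $4m_{i'+1}\le Y^3$. Every factor of length at least $Y^3$ therefore yields $\Omega(f_\gamma(Y))$ bits of $\beta$. Furthermore, the next value of $Y$ is at most $Y^3$. For large $n$, some value of $Y$ thus lies in $[n,n^3]$, and every factor of length at least $n^9$ yields $\Omega(f_\gamma(n))$ bits. ∎

Above linear complexity, constant factors no longer matter, and a simpler construction applies.

**Proposition 12.** *Let $g\ge1$ be non-decreasing, with $g(n)=O(n)$. Every $\beta$ is carried at rate $g\cdot\log^2$ by a word $e$ with $p_e(n)=O(ng(n))$.*

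*Proof.* Let $L_1=1$. Given $L_i$, let $D=\lceil\log L_i\rceil+1$ and $G=\lceil g(L_i)\rceil$. Form $G$ words $C_1,\dots,C_G$ of the shape $0^{b_1}10^{b_2}1\cdots0^{b_D}1$, where the binary expansion of $b_d$ is $1$ followed by $d$ fresh bits of $\beta$. For $x\in\Sigma$, define
$$\mu_i(x)=11\,C_1\cdots C_G\,0x0,\qquad L_{i+1}=L_i\,|\mu_i(x)|=O(L_i^3).$$
This substitution stores $\Omega(g(L_i)\log^2L_i)$ bits. As before, choose words with $e^{(i)}=\mu_i(e^{(i+1)})$, and let $e=e^{(1)}$.

A factor of $e^{(i)}$ of length $n'\le|\mu_i(0)|+1$ lies in one of the eight words $\mu_i(xx'x'')$. If it contains two $1$'s, then it starts within distance $O(n')$ of the beginning of some $C_h$ or of the boundary of an image. There are thus $O(Gn')$ factors of length $n'$.

Let $L_i\le n<L_{i+1}$. A factor of $e$ of length $n$ is determined by a factor of $e^{(i)}$ of length $\lfloor n/L_i\rfloor+2$ and one of $L_i$ offsets. Hence $p_e(n)=O(ng(n))$.

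In $e^{(i)}$, the word $11$ occurs exactly at the beginnings of the images. We can therefore cut a factor at these occurrences, read the stored bits, and pass to $e^{(i+1)}$. This loses at most $3L_{i+1}$ letters of $e$. A factor of $e$ of length at least $7L_{i+1}$ thus reveals $\mu_1,\dots,\mu_i$. For the least $i$ with $L_i\ge n$, we have $L_{i+1}=O(n^9)$. ∎

## 6. Hierarchies

We can now state the correspondence between factor complexity and advice length. The first theorem shows that not rewinding the weights costs $n/2$ factors of length $n$.

**Theorem 13.** *For every gauge $\gamma$,*
$$\mathbf{ENN}[\mathcal W_1(\gamma)]=\mathbf{FNN}[\mathcal W_{3/2}(\gamma)]=\mathbf P/O(\log^2/\gamma)^*.$$

*Proof.* Proposition 8 and Corollary 5(i) give the upper bound for $\mathbf{ENN}$. For $\mathbf{FNN}$, let $e\in\mathcal W_{3/2}(\gamma)$, and let $e'$ be the recurrent word provided by (F3). Then $e'\in\mathcal W_{3/2}(\gamma)$, so $e'$ is $f_\gamma$-compressible by Proposition 8. We conclude by Corollary 5(i) and (ii).

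The lower bounds follow from Corollary 5(iii). If $\gamma(n)=o(\log n)$, we use Propositions 10 and 11. Otherwise, $f_\gamma=\Theta(\log)$, and we use Proposition 9. Its words belong to both sets, because $n2^{-\gamma(n)}\ge1$ for large $n$. ∎

For instance, $\gamma=\log^{2-\alpha}$ yields $\mathbf P/O(\log^\alpha)^*$ for each real $\alpha\in[1,2]$. By Lemma 2, this is a strict hierarchy of continuum many classes. All of its levels with $\alpha<2$ lie at the single slope $3/2$ for free-running networks, and at the single slope $1$ for ordinary ones.

The next theorem covers the higher levels, where the two models agree.

**Theorem 14.** *For a function $g$, let $\mathcal L(g)=\{e:p_e(n)=O(ng(n))\}$.*

*(i) If $g\ge1$ is non-decreasing and $g(n^2)=O(g(n))$, then*
$$\mathbf{ENN}[\mathcal L(g)]=\mathbf{FNN}[\mathcal L(g)]=\mathbf P/O(g\cdot\log^2)^*.$$

*(ii) If $g(n)=n^\varepsilon$ with $0<\varepsilon\le1$, then both classes equal $\mathbf{P/poly}$.*

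*Proof.* (i) The function $g\cdot\log^2$ is regular. Apply Corollary 5, with (F4) for the upper bound and Proposition 12 for the lower bound.

(ii) Proposition 4 gives the upper bound. A language of $\mathbf{P/poly}$ is decided from a polynomial number of initial bits of some $\beta$, namely the concatenation of its advice words. Propositions 12 and 4 then give the lower bound. ∎

We now obtain the thresholds announced in the introduction.

**Theorem 15.** *For $0\le c<\infty$, let $\mathcal S_c=\{e:\limsup p_e(n)/n\le c\}$. Then*
$$\mathbf{FNN}[\mathcal S_c]=\begin{cases}\mathbf P&\text{if }c<1,\\\mathbf P/\log^*&\text{if }1\le c<3/2,\\\mathbf P/o(\log^2)^*&\text{if }c=3/2,\\\mathbf P/O(\log^2)^*&\text{if }c>3/2,\end{cases}\qquad\mathbf{ENN}[\mathcal S_c]=\begin{cases}\mathbf P&\text{if }c<1,\\\mathbf P/o(\log^2)^*&\text{if }c=1,\\\mathbf P/O(\log^2)^*&\text{if }c>1.\end{cases}$$
*These four classes are pairwise distinct.*

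*Proof.* If $c<1$, the words of $\mathcal S_c$ are ultimately periodic by (F1), and Proposition 4 gives $\mathbf P$.

If $1\le c<3/2$, then $\mathcal S_c\subseteq\mathcal W_{3/2}(\log)$. Theorem 13 gives the upper bound for $\mathbf{FNN}$, and Proposition 9 with Corollary 5(iii) gives the lower bound.

Let $\kappa=1$ for $\mathbf{ENN}$ and $\kappa=3/2$ for $\mathbf{FNN}$. By Lemma 3, $\mathcal S_\kappa$ is the union of the sets $\mathcal W_\kappa(\gamma)$ over all unbounded gauges. By the same lemma, $\mathbf P/o(\log^2)^*$ is the union of the classes $\mathbf P/O(f_\gamma)^*$ over these gauges. The case $c=\kappa$ thus follows from Theorem 13.

If $c>\kappa$, then $\mathcal W_\kappa(\gamma)\subseteq\mathcal S_c\subseteq\mathcal L(1)$ for a sufficiently large constant gauge $\gamma$. Theorems 13 and 14 then apply.

Finally, Lemma 2 with $f=\log$, $\log^{3/2}$ and $\log^2$ separates the four classes. ∎

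Cabessa and Strozecki identify $\mathbf P/O(\log^d)^*$ with the evolving networks whose weights have polynomial-time Kolmogorov complexity $O(\log^dn)$ [4, Theorem 14]. Each of their levels $d\ge1$ is therefore also a level of free-running networks:

- level $1$ corresponds to any slope bound in $[1,3/2)$;
- level $2$ corresponds to any finite slope bound above $3/2$;
- level $d\ge3$ corresponds to factor complexity $O(n\log^{d-2}n)$.

The threshold also has a purely combinatorial form. The Sturmian words have, all together, $\Theta(N^3)$ factors of length $N$ [11]. Polynomial growth persists exactly up to slope $3/2$.

**Corollary 16.** *Let $b,c\ge1$. Let $R(N)$ be the number of words of length $N$ that occur in some aperiodic recurrent binary word $e$ with $p_e(n)\le cn+b$ for all $n$. Then $R(N)=N^{O(1)}$ if $c\le3/2$, and $R(N)=N^{\Theta(\log N)}$ if $c>3/2$.*

*Proof.* Each word counted is a prefix of a shift of such an $e$, and this shift satisfies the same assumptions.

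If $c\le3/2$, run the proof of Proposition 8 with $n_0=\lceil6b\rceil$ and $k_0\le4n_0$. By (1), hard indices satisfy $r_j\le2b$. The descriptions thus have $O(\log N)$ bits, with a constant that depends only on $b$.

If $c>3/2$, the upper bound follows from (F4). For the lower bound, apply Proposition 11 with a constant gauge such that $3/\lambda\le c-3/2$. By (4), $p_e(n)\le1+3n/2+3n/\lambda\le cn+b$ for all $n$. The word $e$ is aperiodic when $\beta$ is not computable, and every finite word extends to such a $\beta$. Procedure 1 and the constants in its analysis do not depend on $\beta$. Hence $2^{\Omega(\log^2N)}$ distinct factors of length $N$ arise. ∎

## 7. Conclusion

We characterized the polynomial-time power of evolving networks by the factor complexity of their weights, both when the weights are replayed for each input and when they run freely. Free-running networks reach the levels of the polylogarithmic Kolmogorov hierarchy of [4], as well as $\mathbf{P/poly}$. Between $\mathbf P/\log^*$ and $\mathbf P/O(\log^2)^*$, they need $n/2$ more factors of length $n$ to match the ordinary model. In particular, no weight sequence of slope below $3/2$ takes them beyond $\mathbf P/\log^*$, a class already reached by rotations.

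The additional factors come from recurrence. Indeed, Proposition 8 bounds the power of recurrent weights even when they are read from time $0$. Rewinding helps near slope $1$ only because it gives access to patterns that never occur again.

Two questions remain for future work. The first is how the classes change when the network must be correct only for most starting times. The second is how they change when the activations are also preserved between queries, so that the network can accumulate information about its weights while it waits.
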